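# A Sharp Power Law for the Signed Clique Bounds in the Rectilinear Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis proposed using signed complete graphs $H_l$, larger than triangles, to obtain lower bounds and test instances for the rectilinear quadratic assignment problem. We determine how far these graphs can raise the triangle bound of Cyganski, Vaz and Virball. Let $\lambda_l$ be the value of their linear program extended by $H_5,\dots,H_l$, divided by the average cost of an assignment. For nonnegative flows we prove that $\lambda_l\le\lambda_3^{\alpha}+\lambda_3$, where $\alpha=\log_2\frac{l+1}{l-1}$. Both the exponent and the leading coefficient are best possible. For fixed $l$, the inequality is attained within a constant factor by instances with known optimal solution, produced by Palubeckis's generator with its optional sign rule switched off. On every large full grid with $n$ points, the optimum of such an instance can exceed the triangle bound by a factor $\Omega((\log n)^{1-\alpha})$. Every step from $H_{l-2}$ to $H_l$ can gain an unbounded factor. With the sign rule in force, the factor is always below 2.

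**Key words:** Quadratic assignment, Lower bounds, Test instances, Gonal inequalities

## 1. Introduction

An instance of the *rectilinear quadratic assignment problem* (QAP) consists of nonnegative flows $W=(w_{uv})$ between $n$ objects and the rectilinear distances $D$ between $n$ points of the plane. The task is to minimize

$$f(p)=\sum_{u<v}w_{uv}D_{p(u)p(v)}$$

over all permutations $p$. We write $f_0$ for the minimum of $f$, $f_{\rm ave}$ for its average, and $S$ for the sum of the distances over unordered pairs of points.

Palubeckis (1997, 1999) studied this problem by means of *PB-graphs*, which are edge-weighted graphs with no cut of negative weight. His main example is the graph $H_l$. For $l=2k+1$ its vertices form two parts, of sizes $k+1$ and $k$. Edges between the parts have weight $1$, and edges inside a part have weight $-1$. Let $K$ be the complete graph on the objects, with unit weights. For odd $l\ge3$ put

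$$w_l=\max\{w \mid W-wK\text{ is a nonnegative combination of copies of }H_3,H_5,\dots,H_l\}. \tag{1}$$

Then $L_l=w_lS$ is a lower bound on $f_0$. The bound $L_3$ is that of Cyganski, Vaz and Virball (1994). They showed that it equals the optimum on all instances generated from triangles by the method of Palubeckis (1988).

Palubeckis (1999) extended the generator to $H_5$ and $H_7$, and pointed out that these graphs can also improve lower bounds. Still larger graphs are used in Palubeckis (2000). The choice of $H_5$ and $H_7$ was guided by a heuristic: the ratio of positive to negative weight should be small. For $H_l$ this ratio and its logarithm are

$$R_l=\frac{l+1}{l-1},\qquad \alpha_l=\log_2R_l .$$

In this paper we show that $R_l$ determines how much can be gained. Put $\lambda_l=L_l/f_{\rm ave}$. We prove that

$$\lambda_l\le\lambda_3^{\alpha_l}+\lambda_3,$$

and that neither the exponent nor the coefficient of the first term can be improved. For fixed $l$ we then attain this limit, within a constant factor, on instances with known optimal solution. They exist on every large full grid and can be chosen so that

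$$f_0=L_l\ge c_l(\log n)^{\alpha_m-\alpha_l}L_m\qquad\text{for all odd } m,\ 3\le m<l,$$

where $c_l>0$. In particular, $f_0/L_3$ is $\Omega((\log n)^{0.41})$ for $H_5$ and $\Omega((\log n)^{0.58})$ for $H_7$. The construction lets edges of opposite signs cancel. Palubeckis (1999) permits this as a variant but advises against it. We show that without cancellation $f_0/L_3$ is less than 2.

The inequalities given by $H_l$ are known in metric geometry as the pure $l$-gonal inequalities (Deza and Laurent, 1997), and the closest earlier work comes from that field. Enflo (1969) iterated inequalities of this type over many scales. Deza and Maehara (1990) studied the embeddability of small powers of a metric. We use both ideas. Mendel and Naor (2008) proved that if a space fails to contain some finite metric almost isometrically, then it distorts some $n$-point metric by an unspecified power of $\log n$. The examples of Enflo and of Mendel and Naor concern specially chosen pairs of points, whereas (1) gives all pairs the same weight. A generated instance must in addition satisfy every inequality used with equality in one planar layout. Charikar, Makarychev and Makarychev (2010) treat the opposite question, showing that metrics which satisfy all local inequalities may still be far from rectilinear ones.

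Section 2 gives the dual form of (1) and treats instances without cancellation. Section 3 proves the power law and its sharpness. Section 4 constructs the instances on the grid, and Section 5 states what remains open.

## 2. Definitions and preliminaries

We assume that $n\ge3$ and $W\ne0$. Throughout, $l=2k+1$, $R=R_l=1+1/k$ and $\alpha=\alpha_l$. The graph $H_l$ has $k(k+1)$ positive and $k^2$ negative edges.

Weighted graphs and semimetrics are treated as vectors indexed by unordered pairs of objects. The symbol $[u,v]$ denotes a single edge of weight 1. The *value* of a graph $G$ on a semimetric $\rho$ is $\langle G,\rho\rangle=\sum_{u<v}G_{uv}\rho(u,v)$.

A line semimetric $|x_u-x_v|$ is a nonnegative combination of cuts. Hence a PB-graph has nonnegative value on it, and on any rectilinear distance. A cut of $H_l$ which separates $a$ vertices of the larger part and $b$ vertices of the smaller part from the rest has weight

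$$(a-b)(a-b-1)\ge0. \tag{2}$$

So $H_l$ is a PB-graph, and $L_l\le f_0$.

DEFINITION 1. Identify the objects with the points. A copy $H$ of $H_m$ is *tight* if $\langle H,D\rangle=0$. Let $T$ be a nonempty sum of tight copies, with repetitions allowed, and let $w_{\min}=-\min T_{uv}$. The instance with flows $W=T+w_{\min}K$ is said to be *generated* from these copies. It obeys the *sign rule* if no pair is a positive edge of one copy and a negative edge of another.

Up to the numbering of the objects, this is the scheme of GENERATE_USING_LARGER_GRAPHS in Palubeckis (1999). The sign rule is the second condition in its Step 2.1. If only $H_3,H_5,\dots,H_l$ are used, then $w_l\ge w_{\min}$, while the identity assignment costs $w_{\min}S$. Thus this assignment is optimal and

$$f_0=L_l=w_{\min}S. \tag{3}$$

DEFINITION 2. A semimetric is *$l$-admissible* if every copy of $H_3,H_5,\dots,H_l$ has nonnegative value on it.

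LEMMA 1. *The number $w_l$ is the minimum of $\langle W,\rho\rangle/\langle K,\rho\rangle$ over all nonzero $l$-admissible semimetrics $\rho$.*

*Proof.* The dual of (1) minimizes $\langle W,\rho\rangle$ subject to $\langle K,\rho\rangle=1$ and $\langle H,\rho\rangle\ge0$ for all copies $H$. The constraints for $H_3$ are the triangle inequalities, which imply $\rho\ge0$. So the dual feasible set is bounded. It contains a constant vector, and linear programming duality applies. □

Let $\mathbb E\rho$ be the mean of $\rho(u,v)$ for independent uniform objects $u,v$. Put $\mathbb E_W\rho=\langle W,\rho\rangle/\langle W,K\rangle$ and $\kappa=1-1/n$. Since $f_{\rm ave}=S\langle W,K\rangle/\binom n2$, Lemma 1 can be written as

$$\lambda_l=\min_\rho\ \kappa\,\frac{\mathbb E_W\rho}{\mathbb E\rho}. \tag{4}$$

In particular, $\lambda_l$ depends only on $W$ and lies in $[0,1]$.

Under the sign rule, the larger graphs change little.

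PROPOSITION 1. *If an instance is generated from copies of $H_3,H_5,\dots,H_l$ and obeys the sign rule, then $L_3\ge(R_l/2)f_0$.*

*Proof.* Let $d$ be a semimetric. Consider a copy of $H_{2h+1}$, $h\le k$, whose positive edges have total length $t$ under $d$. Bound each negative edge by the triangle inequality, averaged over the vertices of the other part. The edges inside the larger part then have total length at most $t$, and those inside the smaller part at most $t(h-1)/(h+1)$. The sum is $2ht/(h+1)\le2t/R$.

Write $T=T^+-T^-$, where $T^+$ and $T^-$ collect the positive and the negative edges of all copies. We have shown that $\langle T^+,d\rangle\ge(R/2)\langle T^-,d\rangle$. By the sign rule the two supports are disjoint, so $T^-\le w_{\min}K$. Therefore

$$\langle W,d\rangle\ge w_{\min}\langle K,d\rangle-(1-R/2)\langle T^-,d\rangle\ge(R/2)\,w_{\min}\langle K,d\rangle .$$

Now apply Lemma 1 and (3). □

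## 3. The power law

We first convert an arbitrary semimetric into an admissible one. Taking a small power for such a purpose follows Deza and Maehara (1990). We claim no novelty for the lemma, but include its proof.

LEMMA 2. *If $d$ is a semimetric, then $d^{\alpha_l}$ is $l$-admissible.*

*Proof.* Put $\rho=d^\alpha$. The function $(s+t)^\alpha-s^\alpha$ is nonincreasing in $s$ and equals $t^\alpha/k$ at $s=t$. Hence

$$\rho(x,y)\le\rho(x,z)+\rho(y,z)/k\qquad\text{whenever }\rho(x,z)\ge\rho(y,z). \tag{5}$$

Let $H$ be a copy of $H_{2h+1}$, $h\le k$. Choose a shortest positive edge $(a_1,b_1)$, with $a_1$ in the larger part, and remove its ends. Repeating this gives edges $(a_i,b_i)$, $i=1,\dots,h$, and one remaining vertex $a_{h+1}$. The lengths $r_i=\rho(a_i,b_i)$ are nondecreasing. By (5) and the choice of the $i$th edge,

$$\rho(a_i,a_j)\le\rho(b_i,a_j)+r_i/k\quad(i<j\le h+1),$$

$$\rho(b_i,b_j)\le\rho(a_i,b_j)+r_i/k\quad(i<j\le h).$$

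Every negative edge occurs once on the left. Every positive edge other than the chosen ones occurs once on the right. Summing, we get

$$\langle H,\rho\rangle\ge\sum_{i=1}^h r_i-\frac1k\sum_{i=1}^h(2h-2i+1)\,r_i .$$

The coefficients $2h-2i+1$ decrease and have mean $h$. By Chebyshev's sum inequality the right-hand side is at least $(1-h/k)\sum r_i\ge0$. □

THEOREM 1. *For every odd $l\ge3$ and all nonnegative flows, $\lambda_l\le\lambda_3^{\alpha_l}+\lambda_3$.*

*Proof.* Let $d$ attain the minimum in (4) for $\lambda_3$, scaled so that $\mathbb Ed=1$. Then $\lambda_3=\kappa\,\mathbb E_Wd$. Define

$$\delta(u,v)=\frac1n\sum_z|d(u,z)-d(v,z)| .$$

This is an average of line semimetrics, so it is $l$-admissible. Also $\delta\le d$. For independent uniform objects $u,v,u',v'$, Jensen's inequality gives

$$\mathbb E|d-1|\le\mathbb E|d(u,v)-d(u',v')|\le\mathbb E|d(u,v)-d(u',v)|+\mathbb E|d(u',v)-d(u',v')|=2\,\mathbb E\delta .$$

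As $d-1$ has mean zero, it follows that $\mathbb E\max(1-d,0)\le\mathbb E\delta$. Hence

$$\mathbb Ed^\alpha\ge\mathbb E\min(d,1)\ge1-\mathbb E\delta .$$

The semimetric $\rho=d^\alpha+\delta$ thus has $\mathbb E\rho\ge1$, and it is $l$-admissible by Lemma 2. From (4) and concavity,

$$\lambda_l\le\kappa\,\mathbb E_W\rho\le\kappa(\mathbb E_Wd)^\alpha+\kappa\,\mathbb E_Wd\le\lambda_3^\alpha+\lambda_3 .\qquad\square$$

REMARK 1. Other PB-graphs of the same size can change the exponent only by a bounded factor. Deza and Maehara (1990) proved that $d^{\,c}$ is a Euclidean distance if $d$ is a metric on $r$ points and $0\le c\le0.72/r$. A Euclidean distance is an average of line semimetrics. So the proof above remains valid, with exponent $0.72/l$, when *all* PB-graphs on at most $l$ vertices are admitted in (1). For comparison, $\alpha_l<2.89/(l-1)$.

To show sharpness we need a random copy of $H_l$ whose negative edges are uniformly distributed but whose positive edges have few possible directions. The following configuration was suggested by the flexibility of complete bipartite frameworks on a conic (Bolker and Roth, 1980).

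From now on $l\ge5$. Fix a prime $q$ with $k<q\le2k$, and let $F$ be the field of order $q$. Let $Y$ be a finite vector space over $F$, possibly $\{0\}$. Choose $\beta,\gamma\in Y$ and $o\in Y^2$ independently and uniformly. Define points $\pi_0,\dots,\pi_{2k}$ of $Y^2$ by

$$\begin{aligned}\pi_{2s}&=o+(s\beta+\gamma,\ s^2\beta+s\gamma), && s=0,\dots,k,\\ \pi_{2t+1}&=o+(t\beta,\ t^2\beta-t\gamma), && t=0,\dots,k-1.\end{aligned} \tag{6}$$

LEMMA 3. *(a) If $i\ne i'$ have equal parity, then $\pi_i,\pi_{i'}$ are independent and uniform on $Y^2$. They coincide only when all $l$ points coincide.*

*(b) Put $\sigma=s+t\in F$. The pair $(\pi_{2s},\pi_{2t+1})$ is distributed as $\big((y,z+\sigma y),(y',z+\sigma y')\big)$, where $y,y',z$ are independent and uniform on $Y$.*

*Proof.* Each $\pi_i$ is uniform and independent of $(\beta,\gamma)$, because of the term $o$. Further,

$$\pi_{2s}-\pi_{2s'}=(s-s')\big(\beta,(s+s')\beta+\gamma\big),\qquad \pi_{2t+1}-\pi_{2t'+1}=(t-t')\big(\beta,(t+t')\beta-\gamma\big).$$

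Since $q>k$, both are invertible linear functions of $(\beta,\gamma)$. This proves (a).

For (b), note that $\pi_{2s}-\pi_{2t+1}=(e,\sigma e)$, where $e=(s-t)\beta+\gamma$ is uniform. Write $\pi_{2t+1}=(y',z+\sigma y')$. Then $y',z,e$ are independent and uniform, and we take $y=y'+e$. □

THEOREM 2. *For every odd $l\ge5$, integer $J\ge1$ and $\varepsilon>0$ there are nonnegative flows for which*

$$\lambda_3\le(1+\varepsilon)2^{-J},\qquad\lambda_l\ge(1-\varepsilon)2^{-J\alpha_l}.$$

*Consequently, the term $\lambda_3^{\alpha_l}$ in Theorem 1 cannot be replaced by $c\lambda_3^{\alpha_l}$ with $c<1$, or by any constant multiple of a higher power of $\lambda_3$.*

*Proof.* Let $Y_0=F^h$, where $h$ is large, and let $Y_j=Y_{j-1}^2$. We define random points $x_j,x_j'\in Y_j$. The points $x_0,x_0'$ are independent and uniform. For $j\ge1$, choose afresh independent uniform $z\in Y_{j-1}$, $s\in\{0,\dots,k\}$ and $t\in\{0,\dots,k-1\}$. Put $\sigma=s+t$ and

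$$x_j=(x_{j-1},z+\sigma x_{j-1}),\qquad x_j'=(x_{j-1}',z+\sigma x_{j-1}').$$

We claim that every $l$-admissible $\rho$ on $Y_j$ satisfies

$$\mathbb E\rho\le R^j\,\mathbb E\rho(x_j,x_j'). \tag{7}$$

This is an equality for $j=0$. For $j\ge1$, place $H_l$ on the points (6) with $Y=Y_{j-1}$, taking the even indices as the larger part. Its value on $\rho$ is nonnegative even when points coincide. Indeed, a coincidence within a part makes all points equal. Otherwise the coincidences form disjoint pairs across the parts. The terms involving each such pair cancel, leaving a smaller graph $H_m$ or a single vertex.

Taking expectations and using Lemma 3, we get

$$k^2\,\mathbb E\rho\le\sum_{s,t}\mathbb E\rho\big((y,z+\sigma y),(y',z+\sigma y')\big).$$

For fixed $\sigma$ and $z$, the expression under the expectation is an $l$-admissible semimetric in $y,y'$. By induction the right-hand side is at most $k(k+1)R^{j-1}\mathbb E\rho(x_j,x_j')$. This proves (7).

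Take $Y_J$ as the set of objects, so that $n=q^{h2^J}$. Let $w_{uv}$ be the probability that $\{x_J,x_J'\}=\{u,v\}$. The total flow is at most 1, so (4) and (7) give $\lambda_l\ge\kappa R^{-J}$.

Let $d$ be the distance in the unweighted graph of nonzero flows, truncated at $2^J$. Then $\mathbb E_Wd=1$. The difference $x_J-x_J'$ is determined by $x_0-x_0'$ and the $J$ values of $\sigma$. It therefore ranges over a symmetric set of at most $q^{h+J}$ vectors, which includes zero. So at most $q^{(h+J)(2^J-1)}$ objects lie at distance less than $2^J$ from a given object. This number is $o(n)$ as $h\to\infty$. Hence $\mathbb Ed\to2^J$ and $\kappa\to1$. Since $\lambda_3\le1/\mathbb Ed$, both inequalities hold for large $h$.

The last assertion follows by taking $\varepsilon$ small and $J$ large. □

## 4. Generating instances with a large gap

The flows of Theorem 2 come with no known optimal assignment. In this section we carry out a similar recursion using only graphs that are tight on a grid. Each object receives a label, and a distance between labels serves as the certificate in Lemma 1.

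We begin with the labels. Put $X_0=\{0\}$ and $X_j=X_{j-1}^2\times F$. This is a vector space with $q^{2^j-1}$ elements. For $\sigma\in F$ and $z\in X_{j-1}$ define the injection

$$\iota_{\sigma,z}:X_{j-1}\to X_j,\qquad y\mapsto(y,\ z+\sigma y,\ \sigma).$$

The images of these maps partition $X_j$.

Let $G_0$ be a single vertex. The graph $G_j$ on $X_j$ contains the image of $G_{j-1}$, with its edge lengths, under every $\iota_{\sigma,z}$. In addition, any two vertices differing only in the last coordinate are joined by an edge of length $j$. Storing the direction $\sigma$ in the vertex keeps the degrees small, as in the replacement product of graphs (see Reingold, Vadhan and Wigderson, 2002).

LEMMA 4. *A ball of integer radius $r\ge0$ in $G_j$ has at most $q^r$ vertices.*

*Proof.* By induction, every vertex meets exactly $q-1$ edges of each length $1,\dots,j$. The number of walks of total length $i\ge1$ from a given vertex is thus at most $\sum_a\binom{i-1}{a-1}(q-1)^a=(q-1)q^{i-1}$. Summing over $i\le r$ and adding the empty walk gives $q^r$. □

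Fix $J\ge1$ and put $M=|X_J|$. The objects are all $n=n_xn_y$ points of a grid with $n_x$ columns and $n_y$ rows. By symmetry we may assume $n_x\ge n_y$. Label the columns by the elements of $X_J$, cyclically with period $M$. Each object takes the label of its column. Let $d(u,v)$ be the distance in $G_J$ between the labels of $u$ and $v$, truncated at $2^J-1$. The *cost* of a nonnegative flow $\Phi$ is $\langle\Phi,K+d\rangle$.

Divide the grid from the left into *strips* of $M$ columns, leaving fewer than $M$ columns over. A *cell* is the intersection of a strip with a row. A cell $C$ contains exactly one object with a given label $x$, which we denote by $C(x)$. The cells next to $C$ on the right and on the left are $C^+$ and $C^-$.

We use two kinds of tight graphs. First, let $v_0,\dots,v_{2k}$ lie in one row, in this order. Let $H(v_0,\dots,v_{2k})$ be the copy of $H_l$ whose parts are given by the parity of the index. Every vertical cut has $a-b\in\{0,1\}$ in (2), so this copy is tight.

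Second, let $u,u',v',v$ lie in strictly increasing columns, with the first three in one row. Then

$$P(u,u',v',v)=[u,u']+[u',v']+[v',v]-[u,v]$$

is the sum of the tight triangles $[u,u']+[u',v]-[u,v]$ and $[u',v']+[v',v]-[u',v]$. Adding it to a flow replaces an edge by a path.

Put $g_j=(4l)^j$. The input of the next procedure consists of an integer $j$ with $0\le j\le J$, a map $\varphi:X_j\to X_J$, and two cells $C,C'$. The map is a composition of maps $\iota_{\sigma,z}$, or the identity if $j=J$. The cell $C'$ lies at least $g_j$ strips to the right of $C$, in any row. Expectations denote exact finite averages, so the procedure is deterministic.

**Algorithm REROUTE$(j,\varphi,C,C')$**

1. Set $T:=0$. If $j=0$, return $T$.
2. For $i=0,\dots,2k$, let $C_i$ be the cell in the row of $C$ lying $3(i+1)g_{j-1}$ strips to the right of $C$. Take $\pi_i$ from (6) with $Y=X_{j-1}$, and independently take independent uniform $\tau_i\in F$. Put $\xi_i=\varphi(\pi_i,\tau_i)$ and $v_i=C_i(\xi_i)$.
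3. For all $i<i'$ of equal parity, add $k^{-2}\,\mathbb E\,P\big(C(\xi_i),v_i,v_{i'},C'(\xi_{i'})\big)$ to $T$.
4. Add $k^{-2}\,\mathbb E\,H(v_0,\dots,v_{2k})$ to $T$.
5. For all $i<i'$ of different parity, write $\{i,i'\}=\{2s,2t+1\}$ and $\sigma=s+t$, and do the following.

   5.1. Add $k^{-2}\,\mathbb E\,P\big(v_i,\ C_i^+(\varphi(\pi_i,\sigma)),\ C_{i'}^-(\varphi(\pi_{i'},\sigma)),\ v_{i'}\big)$ to $T$.

   5.2. For each $z\in X_{j-1}$, add to $T$ the output of REROUTE$(j-1,\varphi\circ\iota_{\sigma,z},C_i^+,C_{i'}^-)$ multiplied by $k^{-2}|X_{j-1}|^{-1}$.
6. Return $T$.

Since $3lg_{j-1}<g_j$, the strips of the cells $C_i$ lie strictly between those of $C$ and $C'$. In Step 5, the cell $C_{i'}^-$ is at least $3g_{j-1}-2\ge g_{j-1}$ strips to the right of $C_i^+$. So the recursive calls are legitimate, and the output is a nonnegative combination of tight copies of $H_3$ and $H_l$.

The procedure is designed to transform the uniform unit flow

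$$U(j,\varphi,C,C')=|X_j|^{-2}\sum_{x,y\in X_j}\big[C(\varphi(x)),C'(\varphi(y))\big].$$

LEMMA 5. *Let $T$ be the output of REROUTE$(j,\varphi,C,C')$ and let $\Phi=U(j,\varphi,C,C')+T$. Then $\Phi$ is nonnegative. Each of its edges joins objects which have equal labels or lie in adjacent cells. Its cost is at most $c_j$, where $c_0=1$ and $c_j=Rc_{j-1}+8j$.*

*Proof.* For $j=0$, the flow is one edge between objects with equal labels. Let $j\ge1$. There are $k^2$ pairs $i<i'$ of equal parity. By Lemma 3(a), each of them satisfies

$$\mathbb E\big[C(\xi_i),C'(\xi_{i'})\big]=U(j,\varphi,C,C').$$

So Step 3 cancels $U$. The outer edges of its paths join equal labels and have total weight 2, so they cost 2. The middle edges $[v_i,v_{i'}]$ are cancelled by the negative edges added in Step 4.

The positive edges of Step 4 have total weight $k(k+1)/k^2=R$. They are cancelled in Step 5.1. The outer edges of the new paths join adjacent cells and have total weight $2R\le3$. Their ends carry labels of the form $\varphi(\pi_i,\tau_i)$ and $\varphi(\pi_i,\sigma)$. These are at distance at most $j$, because $\varphi$ maps edges of $G_j$ to edges of the same length. So these edges cost at most $3(1+j)$.

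By Lemma 3(b), the middle edges added in Step 5.1 for a given pair $i,i'$ sum to

$$k^{-2}|X_{j-1}|^{-1}\sum_{z\in X_{j-1}}U(j-1,\varphi\circ\iota_{\sigma,z},C_i^+,C_{i'}^-).$$

By induction, Step 5.2 turns each flow $U$ in this sum into a flow of the required kind, of cost at most $c_{j-1}$. The coefficients, taken over all pairs and all $z$, add up to $R$. The total cost is at most $Rc_{j-1}+3j+5\le c_j$. □

Since $\sum_{j\ge1}jR^{-j}=k(k+1)$, the recurrence gives

$$c_J\le\big(1+8k(k+1)\big)R^J=(2l^2-1)R^J. \tag{8}$$

We can now prove the main result.

THEOREM 3. *Let $l\ge5$ be odd, let $J\ge1$, and take any full rectangular grid with $n\ge l^{\,6\cdot2^J}$ points. There is an instance on this grid, generated without the sign rule from $n^{O(l)}$ tight copies of $H_3$ and $H_l$, such that*

$$f_0=L_l\ge\frac{R_l^{-J}}{2l^2}\,f_{\rm ave}, \tag{9}$$

$$L_m\le8l^2\,(R_l/R_m)^J f_0\qquad\text{for all odd }m,\ 3\le m<l. \tag{10}$$

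*Proof.* Call two cells *far* if their strips are at least $g_J$ apart. Call two objects far if they lie in far cells. Let $T$ be the sum of the outputs of REROUTE$(J,\mathrm{id},C,C')$, each multiplied by $M^2$, over all far pairs of cells with $C$ on the left. Put $W=K+T$.

The part of $K$ between $C$ and $C'$ is $M^2U(J,\mathrm{id},C,C')$. By Lemma 5, $W$ is nonnegative, and the flow replacing the far pairs costs at most $c_J\binom n2$.

We next estimate the other pairs. We have $n_x\ge\sqrt n\ge l^{\,6\cdot2^{J-1}}$. Also $2M\le l^{2^J}$ and $2^Jg_J=(8l)^J\le l^{3J}\le l^{\,3\cdot2^{J-1}}$. Therefore

$$2^{J+1}g_JM/n_x\le1/5. \tag{11}$$

At most $Mn^2/n_x$ pairs meet the leftover columns. At most $g_JMn^2/n_x$ pairs lie in strips less than $g_J$ apart. A unit edge costs at most $2^J$, so by (11) these pairs together cost at most $n^2/5<\binom n2$. In particular, far pairs exist. Using (8), we obtain

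$$\langle W,K+d\rangle\le2l^2R^J\binom n2. \tag{12}$$

By Lemma 5, a far pair of objects with different labels has zero flow in $W$. Hence $\min T_{uv}=-1$, that is, $w_{\min}=1$. Thus $W$ has the form required by Definition 1, except that the coefficients of the copies are rational. As in (3), $f_0=L_l=S$. By (12), $f_{\rm ave}\le2l^2R^JS$. This proves (9).

By Lemma 4, at most $M/q\le M/3$ labels lie within distance $2^J-2$ of a given label. By (11), the strips contain at least $4n/5$ objects. So each object has $d=2^J-1\ge2^{J-1}$ with at least $\frac23\cdot\frac45n>n/2$ others. Consequently, for every odd $m\ge3$,

$$\langle K,d^{\alpha_m}\rangle\ge\frac12\,2^{(J-1)\alpha_m}\binom n2\ge\frac14R_m^J\binom n2. \tag{13}$$

The semimetric $d^{\alpha_m}$ is $m$-admissible by Lemma 2, and it is at most $K+d$. Lemma 1, (12) and (13) give $w_m\le8l^2(R_l/R_m)^J$, which is (10).

It remains to clear denominators, which affects neither (9) nor (10). The expectations at level $j$ are averages over $|X_{j-1}|^4q^l$ outcomes. So all coefficients of copies in $T$ become integers after multiplication by

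$$Z=\prod_{j=1}^Jk^2|X_{j-1}|^4q^l\le M^4l^{(l+2)J}=n^{O(l)}.$$

The edge weights of any one copy sum to at least 1. The number of copies in $ZT$, counted with repetitions, is therefore at most $Z\langle T,K\rangle$. By (12) this is $n^{O(l)}$. □

COROLLARY 1. *The instances of Theorem 3 satisfy*

$$\frac{\lambda_3^{\alpha_l}}{5l^2}\le\lambda_l\le2\lambda_3^{\alpha_l},$$

*and for fixed $l$ we have $\lambda_3\to0$ as $J\to\infty$.*

*Proof.* The upper bound follows from Theorem 1. By (10), $\lambda_3\le8l^2(R/2)^J\lambda_l$, which tends to zero. By (9),

$$(R/2)^J=(R^{-J})^{1/\alpha-1}\le(2l^2\lambda_l)^{1/\alpha-1}.$$

Hence $\lambda_3\le4(2l^2\lambda_l)^{1/\alpha}$. Raise this to the power $\alpha$ and use $4^\alpha=R^2\le9/4$. □

COROLLARY 2. *Let $l\ge5$ be odd. On every full rectangular grid with $n\ge l^{12}$ points there is an instance, generated without the sign rule from copies of $H_3$ and $H_l$, such that*

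$$f_0=L_l\ge\frac1{8l^2}\left(\frac{\log n}{12\log l}\right)^{\alpha_m-\alpha_l}L_m\qquad\text{for all odd }m,\ 3\le m<l.$$

*Proof.* Take the largest $J$ allowed by Theorem 3. Then $2^J>\log n/(12\log l)$, and $(R_m/R_l)^J=(2^J)^{\alpha_m-\alpha_l}$. □

REMARK 2. Very small graphs $H_l$ already come close to the largest gain possible with any PB-graphs. If $W-wK$ is a PB-graph, then $w$ is at most the smallest ratio of the weight of a cut in $W$ to its weight in $K$. By the theorem of Leighton and Rao (1999), this ratio is at most $O(\log n)\,w_3$. On the other hand, take for $l$ an odd number of order $\log\log n$. Then $(\log n)^{\alpha_l}=O(1)$, and Corollary 2 gives

$$L_l/L_3\ge\log n/(\log\log n)^{2+o(1)}.$$

REMARK 3. The proof also gives an explicit exponent for average distortion. In the notation of that proof, every $l$-admissible $\rho\le d$ satisfies

$$\langle K,\rho\rangle\le\langle W,\rho\rangle\le\langle W,d\rangle\le8l^2(R/2)^J\langle K,d\rangle,$$

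by (12) and by (13) with $m=3$. Fix $l$ and take $J$ as in Corollary 2. Then every nonexpanding map of $d$ into an $l$-gonal space shrinks the *average* distance by a factor $\Omega((\log n)^{1-\alpha_l})$. This applies, for example, to all spaces whose $l$-point subsets embed isometrically in $\ell_1$.

## 5. Conclusions

The ratio $R_l$, introduced by Palubeckis as a heuristic, fixes the strength of the graphs $H_l$ in the program (1). They can raise the normalized triangle bound to its power $\log_2R_l$ and, apart from a lower-order term, no further. For fixed $l$, generated instances reach this limit within a constant factor. Cancellation of edges is essential for this. On the output of Palubeckis's generator GEN5, which obeys the sign rule, the triangle bound is at least two thirds of the optimum. Without the rule, it can be an arbitrarily small fraction of the optimum already with $H_5$.

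These results concern the bounds (1). They do not cover methods that treat a residual matrix by other means, and they do not assert that the instances are hard for heuristics. The gaps guaranteed by Corollary 2 become large only at sizes far beyond practical ones.

Our estimates are sharp as functions of $\lambda_3$. As a function of $n$ alone, for fixed $l\ge5$, the largest ratio $L_l/L_3$ lies between $\Omega((\log n)^{1-\alpha_l})$ and $O(\log n)$. We have not determined its exact order.
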